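\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}[1]{\mathit{#1}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\up}{\operatorname{parent}}

\title{Randomized Shared-Memory Leader Election in $O((\log\log n)^2)$ Expected Steps against a Strong Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a randomized wait-free algorithm for leader election, and hence for test-and-set, in which the expected maximum number of steps taken by any of the $n$ processors is $O((\log\log n)^2)$ against a strong adaptive adversary. The algorithm uses $n^{O(\log\log n)}$ multi-writer read-write registers of polynomially many bits. The best previously published bound in this model is the $O(\log n)$ of the tournament tree. It follows that the $\Omega(\log n/\log\kappa)$ lower bound of Alistarh, Gelashvili and Nadiradze for write contention $\kappa\ge2$ is tight for the expected individual step complexity of wait-free leader election, up to a factor of $O((1+\log\log\kappa)^2)$.
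\end{abstract}

\section{Introduction}

In leader election, each of up to $n$ asynchronous processors returns \emph{win} or \emph{lose}. There may never be two winners, and there must be one if all participants return. With one more register, a solution yields a linearizable \emph{test-and-set} object. Neither problem has a deterministic wait-free solution from registers~\cite{Her91}, so algorithms flip coins, and their cost depends on what the scheduler knows about the outcomes.

The standard scheduler is the \emph{strong} adversary, which sees all past coin flips. Against it, Tromp and Vit\'anyi~\cite{TV} solved the two-processor case in constant expected time. In 1992, Afek, Gafni, Tromp and Vit\'anyi~\cite{AGTV} arranged such objects in a tournament tree, obtaining $O(\log n)$ expected steps. This was later refined to $O(\log k)$ for $k$ participants~\cite{AAGGG,GW}. Much faster algorithms exist for weaker adversaries~\cite{AA11,GW}, but whether the tournament can be beaten against the strong adversary has remained an open question in the literature~\cite{GW,AGN,AEF,AE26}.

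Alistarh, Gelashvili and Nadiradze~\cite{AGN} showed that it cannot be beaten at constant write contention. If at most $\kappa$ processors are ever poised to write to one register, then some processor needs $\Omega(\log n/\log(2\kappa+4))$ steps with probability~$1$. They matched this bound for \emph{weak} leader election, where everybody may lose under contention, and Alistarh and Ellen~\cite{AE26} matched it for obstruction-free algorithms. For wait-free leader election, these results leave a gap of a factor $\log\kappa$, which at $\kappa=n$ is the whole range between constant and logarithmic time.

This paper narrows the gap to $O((1+\log\log\kappa)^2)$. Our main result is a wait-free algorithm whose slowest processor takes $O((\log\log n)^2)$ steps in expectation against the strong adversary (Theorem~\ref{thm:main}). Its outputs are correct in every execution. For each $2\le\kappa\le n$, it yields an algorithm with write contention $\kappa$ in which each processor takes
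\[
O\!\left(\frac{\log n}{\log\kappa}\,(1+\log\log\kappa)^2\right)
\]
expected steps (Theorem~\ref{thm:tradeoff}). The improvement is entirely on the side of upper bounds. It is also a result about steps alone: we use $n^{O(\log\log n)}$ registers of polynomially many bits, and do not charge for local computation.

The approach is recursive. Each processor flips a biased coin, and the few that obtain \emph{high} move to a polynomially smaller instance. Any other processor may leave once it is sure that somebody will enter that instance. The adversary, however, stalls the high processors before they can announce themselves, and then a search for one takes polynomially many reads. We let a processor \emph{delegate} this search to helpers, each of which performs a single step of it.

A wait-free processor cannot wait for its helpers, so the algorithm has to profit from each of three outcomes. If the search is completed, it has found a processor that must enter the smaller instance. If it is started but not completed, a helper inherits the owner's position in a tournament and moves it up one level. The tournament is thus climbed by a succession of processors, each of which plays a constant number of matches. Finally, if no new helper arrives, then the identity of the last arrival stays fixed, and this identity singles out a small group of survivors.

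\section{Related Work}

The lower bound of~\cite{AGN} builds on deterministic arguments of Yang and Anderson~\cite{YA} and of Attiya and Ellen~\cite{AE}. Alistarh, Ellen and Fedorov~\cite{AEF} proved an $\Omega(\log n/(\log\log n+\log Q))$ bound when at most $Q$ distinct values can be pending on a register. All of these bounds concern solo executions. The algorithm of Alistarh and Ellen~\cite{AE26} has constant solo step complexity, so the contention assumptions cannot be dropped from them. That algorithm is obstruction-free, and its authors leave the randomized wait-free case open.

Other cost measures are better understood. Leader election needs only a constant number of remote memory references if waiting is allowed~\cite{GHW}, and $O(\log n)$ registers suffice for it~\cite{GHHW}. In message passing, Alistarh, Gelashvili and Vladu~\cite{AGV} beat the tournament against a strong adversary. There, a processor can query all others in one round, whereas here each register read costs a step.

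We use several known ideas. Announcing one's presence before flipping a biased coin is the \emph{poison pill} of~\cite{AGV}. Thinning out the contenders before an exact election is the sifting approach of~\cite{AA11,GW}. Obtaining names from randomly chosen splitters follows~\cite{AKPWW,AAGGG}, and helping goes back to~\cite{Her91}. The progress tree in Section~\ref{sec:long} adapts the max arrays and snapshots of Aspnes, Attiya, Censor-Hillel and Ellen~\cite{AACE}. The analysis of task orders through left-to-right maxima is due to Anderson and Woll~\cite{AW}. To our knowledge, the delegation objects, the tournament with hand-offs, and the recursion combining them are new.

\section{Model, Preliminaries, and Problem Statement}
\label{sec:model}

Processors have identifiers $1,\dots,n$ and communicate through atomic multi-writer multi-reader registers. A step is one read or one write. Unless stated otherwise, bits are initially $0$ and other registers are initially $\bot$. The adversary chooses each next processor knowing the whole past, including coin flips, and may stop scheduling a processor forever. An execution is \emph{complete} if all its participants have returned.

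Let $T_p$ be the number of steps of processor $p$. The \emph{expected max-step complexity} is the supremum of $\mathbb E[\max_pT_p]$ over adversaries. It is at least the \emph{expected individual step complexity}, the supremum of $\max_p\mathbb E[T_p]$. The \emph{write contention} is the largest number of processors that can be simultaneously poised to write to one register.

\begin{definition}[Leader Election]
Each participant returns \emph{win} or \emph{lose}. At most one wins in any execution, and exactly one wins in any non-empty complete execution.
\end{definition}

\begin{definition}[Sifter]
Each caller of a sifter calls it once, and obtains \emph{stay} or \emph{leave}. In every complete execution in which the sifter is called, some caller stays.
\end{definition}

We rely on the following known objects, all built from registers.
\begin{itemize}
\item A \emph{splitter}~\cite{Lam,MA} takes $O(1)$ steps. At most one caller wins it, and a caller wins if it is the only one.
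\item A \emph{max register} with $m$ values~\cite{AAC} is linearizable and takes $O(\log m)$ steps per operation. A read returns the largest value written so far. The code is deterministic, works for any number of processors, and uses neither identifiers nor state kept between operations. Reversing the order gives a \emph{min register}.
\item A \emph{tournament} with $m\ge2$ leaves, each entered by at most one processor, solves leader election with expected max-step complexity $O(\log m)$ against the strong adversary~\cite{AGTV,TV}; see~\cite{GW} for this formulation.
\end{itemize}

Suppose that the written entries of an array $D[0..m]$ always form a prefix. We write $\op{last}(D)$ for binary search on it. In $O(\log(m+2))$ steps, this returns an $i$ such that $D[i]$ was read as written (or $i=-1$), and $D[i+1]$ was read as $\bot$ (or $i=m$). In particular, $i$ is at least the largest index written before the search began.

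Logarithms are binary. We assume that $n$ exceeds a suitable constant, since otherwise a tournament suffices, and we set
\[
\lambda=\lceil\log^2n\rceil,\qquad K_0=\lceil\log^{60}n\rceil .
\]
A probability is \emph{negligible} if it is $\exp(-\Omega(\log^2n))$. Each instance of an object takes its random values from its own tapes, in the order in which they are requested. A tape is independent of the history preceding its first use. Thus ``the first $K$ choices'' are well defined and independent, however many of them the adversary allows to be used.

\section{Sifting Polylogarithmically Many Processors}

We begin with the base case of the recursion, which we call the \emph{basic sifter}. An instance of it \emph{fails} if, at some point, it has had at most $K_0$ callers and more than $\lambda$ of them have stayed.

\begin{lemma}\label{lem:basic}
There is a sifter in which every call takes $O(\log\log n)$ steps, and which fails with negligible probability, conditioned on any history preceding its first call.
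\end{lemma}
\begin{proof}
A \emph{round} with parameter $K>\lambda$ has $K$ pairs of slots, each slot with a splitter and a bit. A caller picks a uniformly random slot, and stays if it does not win the splitter. A winner sets its bit and flips a fair coin. On heads it stays. On tails it clears its bit, reads the other bit of the pair, and leaves exactly if that bit is $1$.

If $p$ leaves, its partner has not cleared its own bit by the time $p$ has. The partner therefore either obtains heads or later reads $0$, and it stays. Hence a round is a sifter.

Give each pair its own coin tape. Call a pair \emph{useful} if each of its slots occurs exactly once among the first $K$ slot choices, and its first two coins are heads and tails, in that order. If there are at most $K$ callers, the two choices of a useful pair cannot both belong to callers that stay. So at most $K-Z$ callers stay, where $Z$ counts useful pairs. We have
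\[
\mathbb E Z=\frac K4\cdot\frac{K(K-1)}{(2K)^2}\Bigl(1-\frac1K\Bigr)^{K-2}\ge\frac{K-1}{16e}\ge\frac K{50}.
\]
One slot choice affects $Z$ by at most $2$, and the coins of one pair by at most $1$. McDiarmid's inequality gives $\Pr[Z<K/100]\le e^{-K/25000}$, which is negligible.

Run rounds in sequence, starting from $K=K_0$ and replacing $K$ by $\lfloor0.99K\rfloor$ until $K\le\lambda$. Only callers that stay go on. There are $O(\log\log n)$ rounds of $O(1)$ steps each.
\end{proof}

\section{Deterministic Delegation of Short Jobs}

The next object lets a processor delegate work without waiting for it.

\begin{definition}[Desk]\label{def:desk}
A desk has one \emph{owner}, which first \emph{opens} it with a job. Afterwards, any number of \emph{helpers} may each call $\op{help}()$ once. A helper whose call returns true is a \emph{taker}. The owner may call $\op{collect}(r)$ once, where $r$ is a processor, and obtains either $\bot$ or a result of the job. We require:
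\begin{enumerate}
\item A result is returned only after some helper has invoked $\op{help}()$.
\item In a complete execution in which $r$ calls $\op{help}()$ and $\op{collect}(r)$ returns $\bot$, there is a taker.
\end{enumerate}
\end{definition}

The difficulty is to have few takers, however many helpers there are. A \emph{short job} is a deterministic program of at most $W\ge2$ shared steps. A \emph{run} of a program is a sequence of steps of the execution, in their order of occurrence, that follows the program. Its steps may be taken by different processors. There can be many runs, they can share prefixes, and they can be abandoned.

\begin{lemma}\label{lem:short}
There is a deterministic desk for short jobs with at most $6W+10$ takers. The owner takes $O(1)$ steps. A helper takes $O(\log W)$ steps, at most one of which is a step of the job. Any result is the output of a run that ended before $\op{collect}$ returned.
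\end{lemma}
\begin{proof}
Let $L=2W+3$. We use registers $Y$, $\R{Heir}$ and $\R{Cell}[0..L]$, and for each processor $p$ a register $\R{Next}[p]$ and a bit $\R{Tag}[p]$. Extend the job to a program with $L$ \emph{blocks}. Blocks $1,\dots,W$ each perform one step of the job, or nothing if it has ended. Block $W+1$ reads $x:=\R{Heir}$. Each of the other $W+2$ blocks repeats the following four times:
\[
\text{if $x\ne\bot$, then write $\R{Tag}[x]:=1$ and read $x:=\R{Next}[x]$.}
\]
The owner opens the desk by writing the program and its initial state to $\R{Cell}[0]$. In $\op{collect}(r)$, it writes $\R{Heir}:=r$ and then reads $\R{Cell}[W]$. It returns the output stored there, or $\bot$ if the cell is empty. A helper $p$ acts as follows.
\begin{itemize}
\item[H1.] $Y:=p$; $i:=\op{last}(\R{Cell})$.
\item[H2.] If $i<L$, execute block $i+1$ from the state in $\R{Cell}[i]$, write the new state to $\R{Cell}[i+1]$, and read $y:=Y$; then return true if $y=p$, and otherwise write $\R{Next}[p]:=y$.
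\item[H3.] Return whether $\R{Tag}[p]=1$.
\end{itemize}
The step bounds, the claim about results, and the first requirement of Definition~\ref{def:desk} are immediate.

A helper that returns true in H2 with index $i$ was the value of $Y$ when $\R{Cell}[i+1]$ was first written. So there are at most $L$ such helpers. Every tagged processor lies on the chain given by $r_0=r$ and $r_{k+1}=\R{Next}[r_k]$. This chain is unique, because $\R{Heir}$ and each $\R{Next}[p]$ are written at most once.

Let $i_k$ be the index found by $r_k$. Processor $r_{k+2}$ wrote $Y$ after $r_{k+1}$ did, and hence after $r_k$ read $r_{k+1}$ from $Y$. By then $\R{Cell}[i_k+1]$ was written, so $i_{k+2}\ge i_k+1$. Only helpers with index below $L$ write $\R{Next}$. The chain therefore has at most $2L$ links, and there are at most $L+(2L+1)=6W+10$ takers.

For the second requirement, assume its hypotheses and suppose that there is no taker. As $\op{collect}$ returned $\bot$, every execution of block $W+1$ reads $r$. The last member of the chain wrote no link, so it found $i=L$. Consider the run whose state is the first to be written to $\R{Cell}[L]$. It had $4(W+2)>2L$ opportunities to follow a link. Thus it tagged some chain member $x$ and then read $\R{Next}[x]=\bot$. But $x$ executes H3 only after writing $\R{Next}[x]$ or after seeing $\R{Cell}[L]$ written. In both cases it sees its tag and is a taker, a contradiction.
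\end{proof}

Jobs may use max registers even though runs branch. To see this, assign a separate fictitious processor to each maximal run, and let all processors that share a step perform it consecutively. This is an ordinary execution in which every run reads the same values as before.

\section{A Tournament with Hand-Offs}

We next define an object, the \emph{track}, that assigns helpers to owners. Its participants have distinct names in $\{1,\dots,M\}$, where $2\le M\le n^2$. The names are leaves of a complete $\lambda^2$-ary tree of height $h=\lceil\log M/\log\lambda^2\rceil$. Leaves have height $0$. Note that
\[
h=O(\log n)\qquad\text{and}\qquad\lambda^h\le\lambda\sqrt M .
\]

A participant $p$ runs up to two \emph{threads}, $(p,1)$ and $(p,2)$, one after the other. The application chooses a type of desk, and gives each thread a first job and possibly a second. A thread \emph{retires} at the moment it receives a result of its last job. A participant may also become a \emph{finalist}. This is only a local note, and does not affect the control flow. We will show that there is always a finalist or a retired thread, and that finalists are few.

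The shared objects are the following.
\begin{itemize}
\item A register $X$, and for $0\le j<h$, registers $D[j]$ and $\R{Tok}[j]$.
\item For each node $v$: a basic sifter $S_v$, a register $\R{Out}[v]$ and a bit $\R{Flag}[v]$. For each thread $q$ and node $v$: a desk $\R{Desk}[q,v]$ and a register $\R{Mark}[q,v]$.
\item For each processor $p$: registers $\R{Post}[p]$, $\R{Dest}[p]$ and $\R{Offer}[p,j]$, and a bit $\R{Flag}[p]$. It also has a max register $\R{Seen}[p]$, initially $-1$, and a min register $\R{First}[p]$, initially $\infty$, to which heights are written.
\end{itemize}

The values stored in $\R{Tok}$ are called \emph{tokens}. Informally, a token names a node that some thread is going to enter. It is either that node or a processor $p$, which stands for the node $\R{Dest}[p]$.

\medskip\noindent\textbf{Procedure $\op{flag}(x)$.} If $x$ is a node, let $w:=x$. Otherwise write $\R{Flag}[x]:=1$ and read $w:=\R{Dest}[x]$. If $w\ne\bot$, write $\R{Flag}[w]:=1$. Return $w$.

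\medskip\noindent\textbf{Procedure $\op{arrive}()$}, called once by each participant $p$.
\begin{itemize}
\item[A1.] $X:=p$; $i:=\op{last}(D)$.
\item[A2.] If $i=-1$, let $x$ be the leaf of $p$.
\item[A3.] If $i\ge0$: read $(q,v):=D[i]$; write $\R{Mark}[q,v]:=p$; read $x:=\R{Tok}[i]$; and if $x=\bot$, let $x:=\up(v)$ and write $\R{Tok}[i]:=x$.
\item[A4.] $\R{Post}[p]:=(i,x)$.
\item[A5.] $\ell:=\R{First}[p]$; $s:=\R{Seen}[p]$. If $s>\min(i,\ell)$, become a finalist.
\item[A6.] If $\ell<\infty$: $w:=\R{Offer}[p,\ell]$; $\R{Dest}[p]:=w$; $\R{Tok}[\ell]:=w$.
\item[A7.] If $\R{Flag}[p]=1$, become a finalist.
\item[A8.] If $\ell<\infty$, run $\op{contend}(w)$ as thread $(p,1)$.
\item[A9.] If $i=-1$, run $\op{contend}(x)$ as thread $(p,2)$. Otherwise call $\op{help}()$ on $\R{Desk}[q,v]$, and if it returns true, run $\op{contend}(\up(v))$ as thread $(p,2)$.
\end{itemize}

\noindent\textbf{Procedure $\op{contend}(v)$}, run by a thread $q$ at a node $v$ of height $j$.
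\begin{itemize}
\item[C1.] Call $S_v$, and return if the answer is \emph{leave}.
\item[C2.] If $j=h$, become a finalist and return.
\item[C3.] Open $\R{Desk}[q,v]$ with the current job; $D[j]:=(q,v)$.
\item[C4.] Do the following twice.
\begin{itemize}
\item[(a)] $r:=X$; write $j$ to $\R{Seen}[r]$; $e:=\R{Tok}[j]$.
\item[(b)] If $e=\bot$, write $\R{Offer}[r,j]:=\up(v)$ and then write $j$ to $\R{First}[r]$.
\item[(c)] Read $\R{Post}[r]$. If it is $\bot$ and $e=\bot$, write $\R{Tok}[j]:=r$. If it is $(i,x)$ with $i<j$, call $\op{flag}(x)$.
\end{itemize}
\item[C5.] Read $\R{Tok}[j]$, and write the value to $\R{Out}[v]$.
\item[C6.] If $\R{Flag}[v]=1$, become a finalist.
\item[C7.] $r:=\R{Mark}[q,v]$. Return if $r=\bot$. Otherwise call $\op{collect}(r)$ on $\R{Desk}[q,v]$, and return if it gives $\bot$.
\item[C8.] If $q$ has a job left, make it the current job and run $\op{contend}(\up(v))$. Otherwise $q$ has retired, and becomes a finalist if $\R{Flag}[\up(v)]=1$.
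\end{itemize}

A thread that reaches C3 is a \emph{holder} at $v$. A further procedure lets an outside observer, who knows just one participant $r$, force the track to produce a finalist unless a thread has already retired. It may be executed any number of times, also as part of a job.

\medskip\noindent\textbf{Procedure $\op{chase}(r)$.} Write $\R{Flag}[r]:=1$ and read $\R{Post}[r]$. Stop if it is $\bot$, and otherwise let it be $(i,x)$. Repeat $h+1$ times: let $w:=\op{flag}(x)$ and stop if $w=\bot$; read $x:=\R{Out}[w]$ and stop if $x=\bot$.

\medskip
We first record an invariant:
\begin{equation}\label{eq:inv}
\text{when a thread starts contending at height $j+1\ge1$, both $D[j]$ and $\R{Tok}[j]$ are written.}
\end{equation}
For A8, the offer came from a holder of height $j$, and A6 wrote $\R{Tok}[j]$. For A9 it follows from A3. For C8, the desk has had a helper, which has executed A3. In particular, the written entries of $D$ form a prefix, as A1 requires.

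Define the \emph{witness of $j$} as the value of $X$ when $D[j]$ is first written. Each processor writes $X$ only once. Hence, if $p$ wrote $X$ before that moment and $X=p$ is read after it, then $p$ is the witness of $j$. In particular:
\begin{equation}\label{eq:wit}
\text{if C4(c) finds $\R{Post}[r]=(i,x)$ with $i<j$, then $r$ is the witness of $i+1$ and of $j$.}
\end{equation}

\begin{lemma}\label{lem:count}
A participant takes $O(\log\log n)$ steps, apart from at most one call to $\op{help}$ and $O(1)$ operations as the owner of a desk.

Suppose that no basic sifter fails, that every desk has at most $\tau$ takers, and that $P=\lambda^3(\tau+3)\le K_0$. Without chases, there are at most $(h+1)(P+2)$ finalists. If all chases have the same argument, they add at most $1+2\lambda^h(P+1)$ to this bound.
\end{lemma}
\begin{proof}
Each thread contends at most twice. The binary search and the max and min registers cost $O(\log(h+2))$ steps. Together with Lemma~\ref{lem:basic}, this gives the step bound.

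A leaf has at most one contender. A holder accounts for at most $\tau+3$ contenders at its parent: its takers, the recipients of its two offers, and itself. By induction on the height, each node has at most $P$ contenders, of which at most $\lambda$ pass C1. So C2 creates at most $\lambda$ finalists. A flagged node creates at most $\lambda+\lambda^3\le P$ finalists through C6 and C8. As $\R{Dest}[p]$ is written at most once, all calls of $\op{flag}$ with one argument create at most $P+1$ finalists. By~\eqref{eq:wit}, the calls in C4 have at most $h$ different arguments.

Suppose that $p$ becomes a finalist in A5, and let $m=\min(i,\ell)<s$. We claim that $D[m+1]$ was still empty after $p$ wrote $X$. If $m=i$, then $p$ saw this in A1. If $m=\ell$, then a holder read $X=p$ and afterwards $\R{Tok}[\ell]=\bot$, so the claim follows from~\eqref{eq:inv}. On the other hand, a holder of height $s\ge m+1$ read $X=p$ after writing $D[s]$. Thus $p$ is the witness of $m+1$, and A5 creates at most $h$ finalists. The total is at most $\lambda+h(P+1)+h\le(h+1)(P+2)$.

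Finally, all executions of $\op{chase}(r)$ flag $r$, and those that go on start from the same token. Each token determines at most one node, and at most $\lambda$ values are ever written to the $\R{Out}$ register of that node. Together, they call $\op{flag}$ with at most $1+\lambda+\dots+\lambda^h\le2\lambda^h$ different arguments.
\end{proof}

The next lemma holds for all outcomes of the coins.

\begin{lemma}\label{lem:live}
Consider a complete execution in which processor $r_0$ participates in the track.
\begin{enumerate}
\item If a run of $\op{chase}(r_0)$ ends at time $t$, then the execution has a finalist, or some thread retires before $t$.
\item In any case, the execution has a finalist or a retired thread.
\end{enumerate}
\end{lemma}
\begin{proof}
The second part follows from the first by appending a chase to the execution. For the first, suppose that there is no finalist and that nobody retires before $t$.

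A token has \emph{stage} $i$ if it is stored in $\R{Tok}[i]$ or posted together with $i$. Tokens are created in A2, A3, A6 and C4(c), and are otherwise only copied. A holder gets \emph{stuck} when it reads $\bot$ in C5. We proceed through three claims.

\smallskip\noindent\emph{Claim 1. A token $x$ of stage $i$ determines a node $w(x)$ of height $i+1$. Every completed call $\op{flag}(x)$ sets $\R{Flag}[w(x)]$ and returns $w(x)$.}

This is clear if $x$ is a node. Otherwise $x$ is a processor, and the token was created in C4(c) by a holder of height $i$. That holder wrote $i$ to $\R{Seen}[x]$ and $\R{First}[x]$ before $x$ executed A4. So $x$ obtains $\ell\le i\le s$ in A5. Since $x$ is not a finalist, $\ell=i$, and $x$ writes a node $w(x)$ of height $i+1$ to $\R{Dest}[x]$. If a call $\op{flag}(x)$ read $\R{Dest}[x]=\bot$, then $x$ would see its own flag in A7 and become a finalist.

\smallskip\noindent\emph{Claim 2. Let $t'\le t$. If nobody gets stuck before $t'$, and a call $\op{flag}(x)$ is completed by time $t'$, then $w(x)$ has a holder at some point in the execution.}

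It suffices to find a contender at $w(x)$. Some contender then stays in C1, and it passes C2 because there is no finalist. If $x$ was created in A2, its creator contends in A9. If it was created in A6 or C4(c), the processor that writes $w(x)$ to its $\R{Dest}$ register contends in A8.

Suppose that $x=\up(v)$ was created in A3, by a processor that wrote $\R{Mark}[q,v]$ and then read $\R{Tok}[i]=\bot$. Holder $q$ performs its read in C5 after this read, since otherwise it would be stuck before $t'$. Hence $q$ finds a mark in C7, and the processor named there calls $\op{help}$ on $\R{Desk}[q,v]$. If $\op{collect}$ gives $\bot$, a taker contends at $x$. If it gives a result, $q$ either contends at $x$ or retires. It cannot retire: it would do so after $t$, see $\R{Flag}[x]=1$ in C8, and become a finalist.

\smallskip\noindent\emph{Claim 3. Nobody gets stuck before $t$.}

Otherwise let $y$ be the first holder to get stuck, at time $t'$ and height $j$. An iteration of C4 that reads $\R{Post}[r]=\bot$ ends with $\R{Tok}[j]$ written. So does one that reads a post of stage at least $j$, by A3 and~\eqref{eq:inv}. Thus both iterations of $y$ read a post of stage below $j$. By~\eqref{eq:wit}, both read the same processor $r$ from $X$, namely the witness of $j$. Let $(i,x)$ be its post. Then $X$ still contained $r$ after $y$ had completed its first call $\op{flag}(x)$.

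By Claim~2, $w(x)$ has a holder $z$. Processor $r$ found $D[i+1]$ empty after writing $X$, so $z$ begins C4 after $r$ wrote $X$. There are three cases for the first iteration of $z$.
\begin{itemize}
\item It reads a processor other than $r$. Then $y$ has already set $\R{Flag}[w(x)]$.
\item It reads $r$ and sees the post of $r$. Then it sets $\R{Flag}[w(x)]$ itself.
\item It reads $r$ and sees no post. Then $r$ obtains $s\ge i+1$ in A5.
\end{itemize}
In the first two cases $z$ becomes a finalist in C6, and in the third $r$ becomes one. This proves the claim.

\smallskip
Now follow the chase. It finds a post of $r_0$, as otherwise $r_0$ would become a finalist in A7. Consider an iteration that begins with a token $x$ of stage $i$. It flags $w(x)$, and this node has a holder by Claims~2 and~3. If $\R{Out}[w(x)]$ had not yet been written when the chase read it, that holder would see the flag in C6. So it has been written, and by Claim~3 it contains a token of stage $i+1$. The chase therefore performs all $h+1$ iterations, and ends with a token of stage at least $h$. No such token exists, a contradiction.
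\end{proof}

\section{Delegation of Long Jobs}
\label{sec:long}

For a job of polynomial length, Lemma~\ref{lem:short} would cost each helper $\Theta(\log n)$ steps. We now reduce this to $O(\log\log n)$ for jobs made of independent pieces.

Let $G$ be a power of two with $\log^{10}n\le G\le2n^{1/6}$, and let $J=G^5\le n$. A \emph{long job} is a list of $J$ \emph{items}, each a deterministic program of one or two shared steps. A result of it gives, for each item, the output of some completed run of that item.

\begin{lemma}\label{lem:long}
Suppose that helpers have distinct names in $\{1,\dots,G^7\}$. There is a desk for long jobs in which the owner takes $O(1)$ steps and each helper takes $O(\log\log n)$ steps. A result is returned only after at least $J$ processors have invoked $\op{help}$. If no basic sifter fails, there are at most $2J$ takers.
\end{lemma}
\begin{proof}
We describe a structure that records finished items, then an order in which to attempt them, and then the desk.

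\smallskip\noindent\emph{Comparable pairs.} We use an operation $\op{merge}(a,b)$, for $0\le a,b\le J$, based on the max array of~\cite{AACE}. It descends a complete binary tree with leaves $0,\dots,2J-1$, in which each internal node $z$ has a register $U_z$ and a max register $V_z$. At $z$, first write $b$ to $V_z$. If $a$ lies in the right subtree, write it to $U_z$. Otherwise read $U_z$, and replace $a$ by its value if that is not $\bot$. If $a$ now lies in the right subtree, read $b:=V_z$ and go right; otherwise go left. At a leaf, return $(a,b)$.

This takes $O(\log^2n)$ steps. Neither component decreases, and each returned component is the corresponding argument of some call. Moreover, any two returned pairs are comparable componentwise. This is clear if the calls reach the same leaf, so suppose that they separate at $z$. Every call that goes left at $z$ wrote its $b$ to $V_z$ before $U_z$ was first written, and only such values of $b$ occur in the left subtree. Every call that goes right reads $V_z$ after that moment. So the call that goes right dominates in both components.

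\smallskip\noindent\emph{The progress tree.} Place the items at the leaves of a complete binary tree. Each node $u$ has a max register $\R{Cnt}_u$, initially $0$, and registers $\R{Rec}_u[0..J]$, with $\R{Rec}_u[0]=\emptyset$. Each internal node has its own instance of $\op{merge}$.

To \emph{record} an item, write the singleton set of that item, with its output, to $\R{Rec}_u[1]$ at its leaf $u$, and write $1$ to $\R{Cnt}_u$. Then visit the ancestors from the bottom up. At a node $u$ with children $u'$ and $u''$, read $a:=\R{Cnt}_{u'}$ and $b:=\R{Cnt}_{u''}$, and let $(a,b):=\op{merge}(a,b)$. Write $\R{Rec}_{u'}[a]\cup\R{Rec}_{u''}[b]$ to $\R{Rec}_u[a+b]$, and then write $a+b$ to $\R{Cnt}_u$. To \emph{scan}, read $\R{Cnt}_u$ at the root and return the record with that index. Both operations take $O(\log^3n)$ steps.

A record is written before its index is published. By comparability and induction on the height, the item sets recorded at any one node form a chain under inclusion, and a record with index $c$ has exactly $c$ items. Following the path from a leaf to the root, we also see that once a run has recorded an item, all later scans of that run contain it.

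\smallskip\noindent\emph{Orders.} Let $m=\lceil4\log n\rceil$. Following~\cite{AW}, we fix a permutation $\pi_p$ of the $J$ item positions for each processor $p$, with this property: for every linear order on the items, fewer than $J$ of the permutations have $m$ or more left-to-right maxima.

Such permutations exist. For a fixed order, let $Z$ be the number of left-to-right maxima of a uniformly random permutation. It is a sum of independent indicators with means $1,1/2,\dots,1/J$, so $\mathbb E\,2^Z=J+1$. Independent random permutations therefore violate the property with probability at most
\[
J!\;n^J\bigl((J+1)2^{-m}\bigr)^J\le\bigl(J(J+1)/n^3\bigr)^J<1 .
\]

\smallskip\noindent\emph{The desk.} It consists of registers $\R{Job}$, $\R{Start}$ and $\R{Res}$, a progress tree, and a track with $M=G^7$ whose desks come from Lemma~\ref{lem:short}. The owner opens it by writing $\R{Job}$. In $\op{collect}(r)$, it writes $\R{Start}:=r$ and then returns the content of $\R{Res}$. A helper $p$ calls $\op{arrive}$ on the track. Each of its threads has one short job, which reads $\R{Job}$ and then repeats the following $m$ times.
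\begin{quote}
Scan. If some item is missing, execute and record the first missing item in the order $\pi_p$. If none is missing, write the scan to $\R{Res}$, read $r:=\R{Start}$, run $\op{chase}(r)$ if $r\ne\bot$, and end with output \emph{late}.
\end{quote}
If it has not ended after $m$ repetitions, the short job outputs \emph{early}. Its length is $W=O(\log^4n)$. Helper $p$ returns true if it is a finalist, or if one of its threads retired with result \emph{early}.

The step bounds follow from Lemmas~\ref{lem:short} and~\ref{lem:count}. Each helper performs at most one step of a short job, and $\R{Res}$ is written only after all $J$ items have been executed. So a result requires at least $J$ helpers.

To count takers, choose a linear order on the items in which every set recorded at the root is an initial segment. An item executed in a job of $p$ is missing from a scan that contains all its predecessors in $\pi_p$. It is therefore a left-to-right maximum of $\pi_p$. An early run executes $m$ distinct items, so fewer than $J$ processors obtain \emph{early}. Next, Lemma~\ref{lem:count} applies with $\tau=6W+10$ and $P=O(\log^{10}n)$, and all chases have the same argument. Since $\lambda^h\le\lambda G^{7/2}$, the number of finalists is $O(G^{7/2}\log^{12}n)$. This is at most $J$, because $G^{3/2}\ge\log^{15}n$.

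It remains to check the second requirement of Definition~\ref{def:desk}. Assume its hypotheses, and suppose that there is no taker. Then there is no finalist, and every retired thread obtained \emph{late}. The owner found $\R{Res}$ empty after writing $\R{Start}$, so every late run includes a complete run of $\op{chase}(r)$. By the second part of Lemma~\ref{lem:live}, some thread retires, and so some chase ends. Let $t$ be the first time at which one does. By the first part, a thread retires before $t$. Its result came from a run whose chase ended earlier still, a contradiction.
\end{proof}

\section{Randomized Upper Bound}

We can now sift all $n$ processors within a deterministic number of steps.

\begin{theorem}\label{thm:sift}
There is a sifter for $n$ processors, built from $n^{O(\log\log n)}$ multi-writer registers of $n^{O(1)}$ bits, in which every call takes $O((\log\log n)^2)$ steps in every execution. Against any strong adversary, at most $\lceil\log^2n\rceil$ callers stay, except with probability $\exp(-\Omega(\log^2n))$.
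\end{theorem}
\begin{proof}
For $N\le n$ we define an object $\op{Sift}(N)$. Any of the $n$ processors may call it, but we bound the number that stay only when there are at most $N$ callers. For $N\le K_0$, it is the basic sifter. For $N>K_0$, let $G$ be the least power of two with $G^6\ge N$, and put $N'=7G^5$. Then $\log^{10}n\le G<2N^{1/6}$ and
\[
N'<224\,N^{5/6}\le N^{6/7}.
\]

The object has $G^7$ slots. Slot $a$ has a splitter and bits $\R{Live}[a]$ and $\R{Call}[a]$. There is also an instance of $\op{Sift}(N')$, called the \emph{overflow}, a basic sifter, and a track with $M=G^7$.

Each desk of this track is a desk from Lemma~\ref{lem:long} followed by its own instance of $\op{Sift}(N')$. The takers of the former call the latter, and only those that stay return true. As $\op{Sift}(N')$ is a sifter by induction, the combination is again a desk.

Every thread has two long jobs. The first consists of $G^5$ dummy reads; its purpose is to certify that many processors have flipped their coins. On receiving its result, the thread draws a \emph{sample} of $G^4$ independent uniform slots. The second job has, for each sampled slot $a$, the item ``write $\R{Call}[a]:=1$, then read $\R{Live}[a]$''. It is padded with dummy reads.

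A caller proceeds as follows.
\begin{itemize}
\item[S1.] Pick a uniformly random slot $a$ and enter its splitter. If you do not win, go to S4.
\item[S2.] Write $\R{Live}[a]:=1$. Flip a coin that is \emph{high} with probability $1/G$. If it is high, go to S4. Otherwise write $\R{Live}[a]:=0$, read $\R{Call}[a]$, and go to S4 if it is $1$.
\item[S3.] Call $\op{arrive}$ on the track, with name $a$. You \emph{pass} if you are a finalist, or if one of your threads retired with a result in which every $\R{Live}$ bit is $0$. Go to S5.
\item[S4.] Call the overflow. You pass if you stay there.
\item[S5.] If you passed, call the basic sifter and return its answer. Otherwise leave.
\end{itemize}

\smallskip\noindent\emph{Somebody stays.} Consider a complete execution with a caller. It suffices to show that somebody passes. This holds by induction if anybody enters the overflow, so suppose that nobody does. Then the track has a participant, and by Lemma~\ref{lem:live} it has a finalist or a retired thread. A finalist passes. Suppose that the result of a retired thread contained $\R{Live}[a]=1$. Then $\R{Call}[a]$ was set before the winner of slot $a$ cleared $\R{Live}[a]$, if it ever did. That winner enters the overflow whatever its coin, contrary to our assumption. Hence the processor of a retired thread passes as well.

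\smallskip\noindent\emph{Cost.} A caller enters at most one instance of $\op{Sift}(N')$: either the overflow, or the instance attached to the one desk of the track that it helps. By Lemmas~\ref{lem:basic}, \ref{lem:count} and~\ref{lem:long}, everything else costs $O(\log\log n)$ steps. The worst-case cost thus satisfies
\[
T(N)\le T(N')+O(\log\log n).
\]
Since $N'\le N^{6/7}$, the recursion has depth $O(\log\log n)$, and $T(n)=O((\log\log n)^2)$. Each instance has $n^{O(1)}$ registers and $n^{O(1)}$ immediate sub-instances, and each stored value has $n^{O(1)}$ bits. This gives the space bound.

\smallskip\noindent\emph{Bad events.} Call an execution \emph{good} if no basic sifter fails, and none of the following happens in any instance of $\op{Sift}(N)$, $N>K_0$, that is used.
\begin{enumerate}
\item More than $2G^5$ of the first $G^6$ slot choices in S1 repeat an earlier choice.
\item More than $2G^5$ of the first $G^6$ coins in S2 are high, or fewer than $G^4/2$ of the first $G^5$ are high.
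\item A sample is drawn when the winners of at least $G^4/2$ slots have already obtained high, and it contains none of these slots.
\end{enumerate}
Each of the first $G^6$ choices is a repetition with conditional probability at most $1/G$. So the first two events have probability $\exp(-\Omega(G^4))$, by Chernoff bounds. For a single sample, the third has probability at most $(1-G^{-3}/2)^{G^4}\le e^{-G/2}$.

These bounds and that of Lemma~\ref{lem:basic} are negligible, and they hold conditioned on the history before the instance is first called or the sample is drawn. By the step bound, an execution uses $O(n^2)$ instances and samples. A union bound, taken in order of first use, shows that the execution is good except with negligible probability.

\smallskip\noindent\emph{Few stay.} We show by induction on $N$ that, in a good execution, an instance of $\op{Sift}(N)$ with at most $N$ callers lets at most $\lambda$ stay. For $N\le K_0$ this is part of the definition of a good execution. Let $N>K_0$.

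A result of a first job requires $G^5$ helpers at one desk. There are at most $G^6$ callers, each helping at most one desk of the track. Hence at most $G$ samples are drawn, and at most $G^5$ bits $\R{Call}[a]$ are set. A caller that does not win its splitter shares its slot with another caller, so there are at most $4G^5$ such callers. At most $2G^5$ callers obtain high. In total, at most $7G^5=N'$ callers enter the overflow, and at most $\lambda$ of them pass.

When a sample is drawn, at least $G^5$ callers have invoked $\op{help}$, and all of them have flipped their coins. So at least $G^4/2$ slots already have a high winner, and the sample contains such a slot. Its $\R{Live}$ bit was set before the sample was drawn and is never cleared. Thus no thread retires with a result in which every $\R{Live}$ bit is $0$.

Finally, by Lemma~\ref{lem:long}, the instance of $\op{Sift}(N')$ attached to a desk has at most $2G^5\le N'$ callers. By induction, each combined desk has at most $\lambda$ takers. Nobody runs a chase on this track, so Lemma~\ref{lem:count} with $\tau=\lambda$ bounds its finalists by $O(\log^9n)$. Altogether at most $K_0$ callers pass, and at most $\lambda$ stay in S5. The theorem follows by taking $\op{Sift}(n)$.
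\end{proof}

\begin{theorem}\label{thm:main}
Leader election and linearizable one-shot test-and-set for $n$ processors have randomized wait-free implementations, from $n^{O(\log\log n)}$ multi-writer registers of $n^{O(1)}$ bits, with expected max-step complexity $O((\log\log n)^2)$ against the strong adversary.
\end{theorem}
\begin{proof}
Each processor calls the sifter of Theorem~\ref{thm:sift}, and loses if it leaves. If it stays, it enters one of $\lambda^3$ splitters, chosen uniformly at random. The winner of a splitter enters the corresponding leaf of a tournament with $\lambda^3$ leaves. The other processors that stayed enter a backup tournament with $n$ leaves, at their identifiers. The winners of the two tournaments meet in a two-processor election. There is at most one overall winner, and there is one in every non-empty complete execution because somebody stays.

The backup is entered only if more than $\lambda$ processors stay, or two of the first $\lambda$ choices coincide. This has probability $O(1/\lambda)$. Conditioned on the history up to the first entry, the backup has expected max-step complexity $O(\log n)$. The total is
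\[
O((\log\log n)^2)+O(\log\lambda)+O(\log n/\lambda)=O((\log\log n)^2).
\]
For test-and-set, use the standard transformation from leader election, which adds one register and at most two steps per processor~\cite{AAGGG,GW}.
\end{proof}

\section{A Complementary Upper Bound under Bounded Write Contention}

We return to the trade-off of Alistarh, Gelashvili and Nadiradze. Their lower bound~\cite[Theorem~3]{AGN} states that, in any randomized leader election algorithm with write contention at most $\kappa$, some processor running alone takes $\Omega(\log n/\log(2\kappa+4))$ steps with probability~$1$. To approach it, we use a tree of fan-in $\kappa$, as was done for weaker versions of the problem in~\cite{AGN,AE26}.

\begin{theorem}\label{thm:tradeoff}
Let $2\le\kappa\le n$. Consider randomized wait-free leader election algorithms with write contention at most $\kappa$, with no restriction on the number or size of their registers. Their optimal expected individual step complexity against the strong adversary is
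\[
\Omega\!\left(\frac{\log n}{\log\kappa}\right)\qquad\text{and}\qquad O\!\left(\frac{\log n}{\log\kappa}\,(1+\log\log\kappa)^2\right).
\]
\end{theorem}
\begin{proof}
The lower bound is the result of~\cite{AGN} just quoted. For the upper bound, place the processors at the leaves of a $\kappa$-ary tree of height $\lceil\log n/\log\kappa\rceil$. Each internal node runs its own copy of the leader election algorithm of Theorem~\ref{thm:main} for $\kappa$ processors. The winner of the $i$th child enters it with identifier $i$, and the winner at the root wins.

In any execution, at most $\kappa$ processors access the registers of a node, which bounds the write contention. The expected maximum number of steps spent at a given node is $O((1+\log\log\kappa)^2)$. Summing over the path of a processor gives the claim.
\end{proof}

\section{Conclusion}

The tournament tree is not optimal against the strong adversary: with large multi-writer registers, a leader can be elected in $O((\log\log n)^2)$ expected steps. As a result, the known trade-off between write contention and steps also describes wait-free leader election, up to a factor of $O((1+\log\log\kappa)^2)$.

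We do not know whether our bound is optimal. It is the product of $O(\log\log n)$ levels of recursion and $O(\log\log n)$ steps per level, and either factor might be reducible. It would also be interesting to know whether a similar bound is possible with polynomially many registers of $O(\log n)$ bits.

\end{document}
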